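# Methods with memory of order greater than six for systems of nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct iterative methods with memory that use two evaluations of the function and two of its Jacobian matrix per iteration. They converge locally, with order greater than six, to a nonsingular zero of a smooth system of $n$ equations. The order exceeds $7.41$ for $n=2$, $6.50$ for $n=3$ and $6.11$ for $n=4$. For larger $n$ it remains above six, by a margin that decreases very rapidly. If the second derivatives have a suitable known structure, the three orders just quoted, or orders arbitrarily close to nine, are reached independently of $n$.

**Keywords:** Nonlinear systems; Midpoint method; Jarratt's method; Methods with memory; Convergence order

## 1. Introduction

This paper shows that two function values and two Jacobian matrices per iteration give an order of convergence above six in every finite dimension, provided that earlier evaluations are reused. With this information, Cordero, Hueso, Martínez and Torregrosa [1, Theorem 2.2] obtained order five from the Midpoint method. The same authors reached order six from Jarratt's method [2], and many sixth-order schemes have followed (see [3]). To our knowledge, six is the highest order proved for general systems at this cost. Two steps of the King–Werner method [4,5], which has memory, give $3+2\sqrt2\approx5.83$. Castro Marín [6] has recently proved that no method without memory exceeds order eight with these four evaluations. High orders have also been announced for schemes with one Jacobian matrix and scalar weights, such as [7]; we comment on them at the end of Section 2.

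Our methods correct the King–Werner method, and the method of [2], with higher derivatives recovered from stored evaluations. Several ingredients are known. Past data supply higher-order terms in tensor methods [8,9]. The need for well-positioned points is classical for multivariate secant methods [10], and Polak [11] uses cyclic coordinate displacements in such a method. Structured Hessians are recovered from few gradient differences in [12]. Here each iterate is displaced by an amount that controls the direction of its error but has the same order as the error bound. As a result, no assumption on the position of the iterates is needed.

Let $F=(f_1,\dots,f_n):D\subseteq\mathbb R^n\to\mathbb R^n$, with $n\ge2$ and $D$ open, and let $F(\bar x)=0$. We write $J$ for the Jacobian matrix of $F$ and use Euclidean norms. Arguments of multilinear maps are written in square brackets, and $v^l$ stands for $l$ copies of $v$. Thus $F''(x)[v]$ and $F'''(x)[v^2]$ are matrices. We use the same notion of order as [1].

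**Definition 1.1.** A sequence $x^{(k)}\to\bar x$ has *order* $p>1$ if there is a constant $M$ such that $\|x^{(k+1)}-\bar x\|\le M\|x^{(k)}-\bar x\|^p$ for all large $k$.

The orders we obtain depend on how many directions are needed to identify the Hessians of the components.

**Definition 1.2.** Suppose that we know linear spaces $\mathcal H_1,\dots,\mathcal H_n$ of symmetric matrices such that $\nabla^2f_i(x)\in\mathcal H_i$ for all $x\in D$.

(a) $F$ has *width* $1$ if we know a unit vector $d$ such that, for each $i$, the only $H\in\mathcal H_i$ with $Hd=0$ is $H=0$. We then put $d_k=d$ for all $k$.

(b) $F$ has *width* $q\ge2$ if we know a periodic sequence of unit vectors $d_k$ such that, for each $i$ and $k$, the only $H\in\mathcal H_i$ with
$$Hd_{k-1}=\dots=Hd_{k-q+1}=0,\qquad d_{k-q}^THd_{k-q}=0$$
is $H=0$.

The width need not be minimal. **Every system has width $n$:** let each $\mathcal H_i$ contain all symmetric matrices, and let $d_k$ run cyclically through the coordinate vectors $e_1,\dots,e_n$.

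We also need the order of Jarratt's method [13] for systems.

**Theorem 1.1** (See [2])**.** *Let $F\in C^4(D)$ and let $J(\bar x)$ be nonsingular. For $z$ near $\bar x$, put*
$$w=z-\tfrac23J(z)^{-1}F(z),\qquad y=z-\tfrac12\big(3J(w)-J(z)\big)^{-1}\big(3J(w)+J(z)\big)J(z)^{-1}F(z).\tag{1}$$
*Then $\|y-\bar x\|=O(\|z-\bar x\|^4)$.*

Four derivatives suffice here. Indeed, with $\delta=-J(z)^{-1}F(z)$, $B=J(z)^{-1}F''(z)$ and $T=J(z)^{-1}F'''(z)$, both $y-z$ and $\bar x-z$ equal
$$\delta-\tfrac12B[\delta^2]-\tfrac16T[\delta^3]+\tfrac12B[\delta,B[\delta^2]]+O(\|\delta\|^4).$$

Section 2 defines the methods and proves the main result, Theorem 2.1. Section 3 gives the resulting orders for several classes of systems, including test problems of [1].

## 2. Description of the methods and convergence analysis

Each method has an exponent $\lambda>2$, a memory length $r$ and a periodic sequence of unit vectors $d_k$. Given an initial estimate $x^{(0)}\ne\bar x$ close to $\bar x$, put
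$$\varepsilon=\|F(x^{(0)})\|^{1/(2+\lambda^r)},\qquad \eta_k=\varepsilon^{\lambda^k},\qquad h_k=\varepsilon\eta_k,\qquad a_0=x^{(0)}.\tag{2}$$
Step $k\ge0$ starts from an approximation $a_k$ of $\bar x$ and displaces it to
$$z_k=a_k+h_kd_k.\tag{3}$$
The first $r$ steps only collect data.

**The Midpoint method with memory (MM).** Take the directions of Definition 1.2 and $A_0=J(a_0)$. Step $k$ is
$$\begin{aligned}
w_k&=z_k-\tfrac12A_k^{-1}F(z_k),\\
y_k&=z_k-J(w_k)^{-1}F(z_k),\\
a_{k+1}&=z_k-\Big(J(w_k)+H_k\big[\tfrac12(z_k+y_k)-w_k\big]\Big)^{-1}F(z_k),\\
A_{k+1}&=J(w_k)+H_k[y_k-w_k].
\end{aligned}\tag{4}$$
For $k<r$, the last two lines are replaced by $a_{k+1}=a_0$ and $A_{k+1}=A_0$. The only new evaluations in a step are $F(z_k)$ and $J(w_k)$. An iteration consists of two steps, and $x^{(k)}=z_{2k}$ for $k\ge1$. With $H_k=0$ and no displacement, (4) is the King–Werner method.

The bilinear map $H_k$ estimates $F''(\bar x)$ from stored data. To define it, call a symmetric multilinear map with values in $\mathbb R^n$ *admissible* if fixing all but two arguments of its $i$th component always gives a matrix in $\mathcal H_i$. All derivatives of $F$ of order at least two are admissible, because the $\mathcal H_i$ are linear spaces.

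*For width $q\ge2$*, take $r=q$ and let $\lambda\in(1+\sqrt2,3)$ solve
$$\lambda^q(\lambda^2-2\lambda-1)=3\lambda-1.\tag{5}$$
The quotient of the two sides increases from $0$ to $3^q/4$ on this interval, so there is exactly one such root. Put
$$j=k-q,\qquad v=z_j-z_k,\qquad u=2(w_j-z_k),\qquad s=3v-2u.$$
Then $H_k$ is the admissible least-squares solution of
$$\begin{aligned}
\frac{H[w_l-w_k]}{h_l}&=\frac{J(w_l)-J(w_k)}{h_l},\qquad j<l<k,\\
\frac{4H[u,s]-3H[v,v]}{h_j^2}&=\frac{8\big(J(w_j)-J(w_k)\big)s-6\big(F(z_j)-F(z_k)-J(w_k)v\big)}{h_j^2}.
\end{aligned}\tag{6}$$

*For width $1$*, choose any $m\ge1$, take $r=m$ and let $\lambda\in(1+\sqrt2,3)$ solve
$$\frac{\lambda^2-2\lambda-1}{\lambda+1}=\lambda^{-1}+\dots+\lambda^{-m}.\tag{7}$$
The left side increases from $0$ to $1/2$. The right side is positive, decreasing, and smaller than $1/2$ at $\lambda=3$. Hence the root exists and is unique. Put $g_t=h_{k-t}/2$ and $\pi_t=g_tg_{t+1}\cdots g_m$. Find admissible $(l+1)$-linear maps $S_l$ that solve
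$$\frac1{g_t^t\pi_t}\sum_{l=1}^mS_l[(w_{k-t}-w_k)^l]=\frac{J(w_{k-t})-J(w_k)}{g_t^t\pi_t},\qquad t=1,\dots,m,\tag{8}$$
in the least-squares sense, and set $H_k=S_1$. For $m=1$ this is a single secant equation.

**Jarratt's method with memory (JM).** This method uses no structure. Let $r=N=n(n+1)/2$, and let $d_k$ run cyclically through the $N$ vectors $e_i$ and $(e_i+e_j)/\sqrt2$, $i<j$. Let $\lambda>6$ solve
$$\lambda^N(\lambda-6)=1.\tag{9}$$
At step $k$, compute $w_k$ and $y_k$ from $z_k$ by (1). For a linear map $B$ and a symmetric bilinear map $T$, both with matrix values, define
$$\begin{aligned}
K_k&=\tfrac12\big(3J(w_k)-J(z_k)\big),\\
R_k(B,T)&=B\big[\tfrac12(3w_k-z_k)-y_k\big]+\tfrac34T[(w_k-y_k)^2]-\tfrac14T[(z_k-y_k)^2].
\end{aligned}$$
For $k<N$, put $a_{k+1}=a_0$. For $k\ge N$, determine first $B_k$ and then $T_k$ from the square linear systems
$$\begin{aligned}
B_k[z_j-z_k]&=J(z_j)-J(z_k),&&k-N\le j<k,\quad d_j\in\{e_1,\dots,e_n\},\\
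R_j(B_k,T_k)&=K_j-J(z_k),&&k-N\le j<k,
\end{aligned}\tag{10}$$
and set
$$a_{k+1}=y_k-\big(K_k-R_k(B_k,T_k)\big)^{-1}F(y_k).\tag{11}$$
An iteration is one step, and $x^{(k)}=z_k$ for $k\ge1$. Its new evaluations are $F(z_k)$, $F(y_k)$, $J(z_k)$ and $J(w_k)$. Without $R_k$ and the displacement, this is the sixth-order method of [2].

We first estimate the errors of the recovered derivatives. In the lemmas, $F\in C^4(D)$ and $J(\bar x)$ is nonsingular; when (8) is used, also $F\in C^{m+2}(D)$. Constants in $O(\cdot)$ depend only on $F$, $\bar x$ and the fixed data of the method, and never on $k$ or $x^{(0)}$. The symbol $o(1)$ denotes a quantity that tends to zero with $\varepsilon$, uniformly in $k$. By (2),
$$h_k\le\eta_k\le\varepsilon,\qquad h_k/h_j\le\varepsilon\quad(0\le j<k).$$

**Lemma 2.1.** *Let $L=L_0+o(1)$, where $L_0$ belongs to a fixed finite family of injective linear maps between finite-dimensional Euclidean spaces. For small $\varepsilon$, the system $LX=b$ has a unique least-squares solution, and $\|X-X^*\|=O(\|b-LX^*\|)$ for every $X^*$.*

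**Proof.** The smallest singular value of $L$ is bounded away from zero, and $X-X^*=L^+(b-LX^*)$, where $L^+$ is the pseudoinverse. $\square$

For MM, put
$$\theta=\frac{\lambda-1}{\lambda+1},\qquad\sigma=\frac{\lambda^2-2\lambda-1}{\lambda+1}.$$
Both numbers lie in $(0,1/2)$, and
$$1+\sigma=\lambda\theta,\qquad 2+\theta+\sigma=\lambda.\tag{12}$$
The next two lemmas assume that $k\ge r$ and that, for $k-r\le j\le k$,
$$z_j-\bar x=h_j\big(d_j+o(1)\big),\qquad w_j-\bar x=\tfrac12(z_j-\bar x)+O(h_j\eta_j^\theta).\tag{13}$$

**Lemma 2.2.** *Let $F$ have width $q\ge2$ and assume (13). For small $\varepsilon$, (6) determines $H_k$ uniquely, and $H_k-F''(\bar x)=O(\eta_k^\sigma)$.*

**Proof.** Let $j=k-q$. By (13), each of $v/h_j$, $u/h_j$ and $s/h_j$ equals $d_j+o(1)$, and $(w_l-w_k)/h_l=\frac12d_l+o(1)$. The left side of (6) is therefore an $o(1)$ perturbation of
$$H\longmapsto\Big(\big(\tfrac12H[d_l]\big)_{j<l<k},\ H[d_j,d_j]\Big).$$
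This map is injective on admissible bilinear maps, and only finitely many such maps occur as $k$ varies. By Lemma 2.1, it suffices to bound the residual of $H=F''(\bar x)$.

In the first group of equations, Taylor's formula gives a residual $O(h_l)$, and $h_l\le\eta_j^\lambda\le\eta_j^2$.

For the last equation, put $B=F''(z_k)$ and $T=F'''(z_k)$. Then
$$\begin{aligned}
8\big(J(w_j)-J(z_k)\big)s&=4B[u,s]+T[u,u,s]+O(h_j^4),\\
6\big(F(z_j)-F(z_k)-J(z_k)v\big)&=3B[v,v]+T[v,v,v]+O(h_j^4).
\end{aligned}$$
Since $h_k/h_j=\eta_j^{\lambda^q-1}\le\eta_j^2$, relation (13) gives
$$\xi:=u-v=2w_j-z_j-z_k=O(h_j\eta_j^\theta).$$
We have $u=v+\xi$ and $s=v-2\xi$, so the terms of first degree in $\xi$ cancel:
$$T[u,u,s]-T[v,v,v]=-3T[v,\xi,\xi]-2T[\xi,\xi,\xi]=O(h_j^3\eta_j^{2\theta}).$$
Replacing $J(z_k)$ by $J(w_k)$, and $B$ by $F''(\bar x)$, adds $O(h_kh_j)$. After division by $h_j^2$, the residual is
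$$O\big(h_j\eta_j^{2\theta}+h_j^2+h_k/h_j\big).$$

As $2\theta<1$, all the residuals are $O(\eta_j^{1+2\theta})$. Finally, (5) says that $1+2\theta=\lambda^q\sigma$, so $\eta_j^{1+2\theta}=\eta_k^\sigma$. $\square$

**Lemma 2.3.** *Let $F$ have width $1$ and assume (13). For small $\varepsilon$, (8) determines $H_k$ uniquely, and $H_k-F''(\bar x)=O(\eta_k^\sigma)$.*

**Proof.** We first show that an admissible $(l+1)$-linear map $S$ with $S[d^l]=0$ is zero. Suppose that $S[d^a]=0$, where $1\le a\le l$. For any $v_1,\dots,v_{l-a}$, the $i$th component of $S[d^{a-1},v_1,\dots,v_{l-a}]$ is a matrix of $\mathcal H_i$ that annihilates $d$. It therefore vanishes, so $S[d^{a-1}]=0$. Descending on $a$ gives $S=0$.

Now write $S_l=\pi_lX_l$, and put
$$\pi_{m+1}=1,\qquad c_{tl}=\frac{g_t^l\pi_l}{g_t^t\pi_t}\quad(1\le t\le m,\ 1\le l\le m+1).$$
We have $c_{t,l+1}/c_{tl}=g_t/g_l$ for $l\le m$, and $g_l/g_{l+1}\le\varepsilon$ for $l<m$. Hence $c_{tt}=c_{t,t+1}=1$, and every other $c_{tl}$ is $o(1)$.

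By (13), $w_{k-t}-w_k=g_t(d+o(1))$. The left side of (8) is thus an $o(1)$ perturbation of
$$(X_1,\dots,X_m)\longmapsto\big(X_t[d^t]+X_{t+1}[d^{t+1}]\big)_{t=1}^m,\qquad X_{m+1}:=0.$$
Back substitution and the first paragraph show that this map is injective.

The admissible maps $S_l^*=F^{(l+1)}(w_k)/l!$ leave a residual $O(c_{t,m+1})=O(1)$ in equation $t$, by Taylor's formula. Lemma 2.1 gives $X_1-S_1^*/\pi_1=O(1)$. Consequently,
$$H_k-F''(\bar x)=O(\pi_1+h_k).$$
By (7), $\pi_1\le\eta_{k-1}\cdots\eta_{k-m}=\eta_k^\sigma$. Also $h_k\le\eta_k^\sigma$, which completes the proof. $\square$

**Lemma 2.4.** *In JM, let $k\ge N$ and suppose that $z_j-\bar x=h_j(d_j+o(1))$ for $k-N\le j\le k$. For small $\varepsilon$, the systems (10) are uniquely solvable, and*
$$K_k-R_k(B_k,T_k)=J(\bar x)+O(h_k^2h_{k-N}).$$

**Proof.** Write $B^*=F''(\bar x)$ and $T^*=F'''(\bar x)$. For $k-N\le j\le k$, (1) and Theorem 1.1 give
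$$w_j-\bar x=\tfrac13(z_j-\bar x)+O(h_j^2),\qquad y_j-\bar x=O(h_j^4).$$
In particular, $\frac12(3w_j-z_j)-y_j=O(h_j^2)$, and so
$$h_j^{-2}R_j(B,T)=-\tfrac16T[d_j,d_j]+o(1)\|T\|+O(\|B\|).\tag{14}$$
Expanding $J(w_j)$ and $J(z_j)$ about $\bar x$ gives
$$K_j-J(\bar x)=R_j(B^*,T^*)+O(h_j^3).\tag{15}$$

Divide the first equations of (10) by $h_j$. Their left side becomes an $o(1)$ perturbation of the bijection $B\mapsto(B[e_i])_i$, and $B^*$ has residuals $O(h_j)$. Lemma 2.1 yields $B_k-B^*=O(h_{k-N})$.

Divide the second equations by $h_j^2$. By (14), their linear part in $T$ is an $o(1)$ perturbation of $T\mapsto(-\frac16T[d_j,d_j])_j$, which is bijective by polarization. For $j<k$ we have $h_k\le\varepsilon\eta_j^6\le h_j^3$, so $J(z_k)=J(\bar x)+O(h_j^3)$. By (14), (15) and the estimate for $B_k$, the residuals of $T^*$ are $O(h_{k-N})$. Hence $T_k-T^*=O(h_{k-N})$.

It remains to apply (15) with $j=k$, and (14) with $j=k$ to the pair $(B_k-B^*,T_k-T^*)$. $\square$

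**Theorem 2.1.** *Let $F:D\subseteq\mathbb R^n\to\mathbb R^n$, $n\ge2$, be of class $C^4$, with $F(\bar x)=0$ and $J(\bar x)$ nonsingular. For every $x^{(0)}\ne\bar x$ sufficiently close to $\bar x$, the following methods are well defined and converge to $\bar x$ with order $p$. After initialization, each iteration uses at most two evaluations of $F$ and two of $J$.*

*(a) JM, with $p=\lambda$ given by (9). For every $n$,*
$$p>6+7^{-n(n+1)/2}.$$

*(b) MM, if $F$ has width $q\ge2$, with $p=\lambda^2$ and $\lambda$ given by (5). One may always take $q=n$. For $q=2,3,4$, respectively,*
$$p=7.41\ldots,\qquad p=6.50\ldots,\qquad p=6.11\ldots.$$

*(c) MM with memory length $m$, if $F$ has width $1$ and is also of class $C^{m+2}$, with $p=\lambda^2$ and $\lambda$ given by (7). Here $p=8.01\ldots$ for $m=1$, $p=8.68\ldots$ for $m=2$, and $p\to9$ as $m\to\infty$.*

*The constant $M$ of Definition 1.1 depends on $x^{(0)}$.*

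**Proof.** We show by induction that, for small $\varepsilon$,
$$\|a_k-\bar x\|\le\varepsilon^{1/2}h_k\qquad\text{and, for MM,}\qquad\|A_k-J(\bar x)\|\le\eta_k^\theta.\tag{16}$$
Since $J(\bar x)$ is nonsingular, (2) gives
$$a_0-\bar x=O(\|F(a_0)\|)=O(\varepsilon h_r).$$
The same bound holds for $A_0-J(\bar x)$. This proves (16) for $0\le k\le r$.

Let $k\ge r$ and assume (16) up to index $k$. By (3), the first relation of (13) holds for all $j\le k$. Every point below is $o(1)$-close to $\bar x$, and every matrix to be inverted is $o(1)$-close to $J(\bar x)$. So the steps are well defined and the inverses are uniformly bounded.

Consider JM first. Since $F(y_k)=J(\bar x)(y_k-\bar x)+O(h_k^8)$, Lemma 2.4 and (11) give
$$a_{k+1}-\bar x=O(h_k^6h_{k-N})=O\big(\varepsilon^7\eta_k^{6+\lambda^{-N}}\big)=O(\varepsilon^6h_{k+1}),$$
where the last equality uses (9). Thus (16) holds at $k+1$.

Now consider MM. For $j\le k$, (16) gives
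$$A_j^{-1}F(z_j)=z_j-\bar x+O(h_j\eta_j^\theta),$$
which proves the second relation of (13). By Lemma 2.2 or Lemma 2.3,
$$H_k-F''(\bar x)=O(\eta_k^\sigma).\tag{17}$$

Put $c=\frac12(z_k+\bar x)$, so that $w_k-c=O(h_k\eta_k^\theta)$. The midpoint quadrature rule gives $F(z_k)=J(c)(z_k-\bar x)+O(h_k^3)$. Hence every matrix $Q=J(\bar x)+o(1)$ satisfies
$$z_k-Q^{-1}F(z_k)-\bar x=O\big(h_k\|Q-J(c)\|+h_k^3\big).\tag{18}$$
Taking $Q=J(w_k)$ gives $y_k-\bar x=O(h_k^2)$, and therefore $\frac12(z_k+y_k)=c+O(h_k^2)$.

Next let $Q$ be the matrix inverted in the third line of (4). Taylor's formula, (17) and $\theta+\sigma<1$ give
$$Q-J(c)=\big(H_k-F''(\bar x)\big)[c-w_k]+O(h_k^2)=O(h_k\eta_k^{\theta+\sigma}).$$
By (18) and (12),
$$a_{k+1}-\bar x=O(h_k^2\eta_k^{\theta+\sigma})=O(\varepsilon^2\eta_k^\lambda)=O(\varepsilon h_{k+1}).$$
Similarly,
$$A_{k+1}-J(\bar x)=\big(H_k-F''(\bar x)\big)[\bar x-w_k]+O(h_k^2)=O(\varepsilon\eta_k^{1+\sigma})=O(\varepsilon\eta_{k+1}^\theta).$$
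All these constants were derived from (16) and are independent of $k$. A single smallness condition on $\varepsilon$ therefore closes the induction.

For both methods, (3) and (16) now give
$$\tfrac12h_k\le\|z_k-\bar x\|\le\tfrac32h_k,\qquad h_{k+1}=\varepsilon^{1-\lambda}h_k^\lambda.$$
Thus $z_k$ converges with order $\lambda$, and $z_{2k}$ with order $\lambda^2$.

In (a), $6<\lambda<7$, so $\lambda-6=\lambda^{-N}>7^{-N}$. The values in (b) and (c) come from solving (5) and (7). For fixed $\lambda\in(1+\sqrt2,3)$, the right side of (7) tends to $1/(\lambda-1)>1/2$ as $m\to\infty$, while the left side is below $1/2$. Hence the root of (7) tends to $3$. $\square$

Counting evaluations as in [1], the efficiency index of these methods is $p^{1/(2n+2n^2)}$. With JM it exceeds the indices of [1] and [2] for every $n$. For an unstructured system with $n\ge5$, however, the gain in order over six is below $6^{-15}$ and is of theoretical interest only. The index also ignores the storage and arithmetic required by (6), (8) and (10). We do not claim that the orders are optimal.

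The orders in (c) exceed the bound eight of [6] for methods without memory. That bound already holds for the systems $(f(x_1),x_2,\dots,x_n)$, which have width $1$.

Finally, scalar weights do not give a cheaper route to such orders for general systems. Consider a step from $x$ that uses $J(x)$ and $k<n$ values of $F$. Suppose that each new point, including the output, is $x$ plus a scalar linear combination of the vectors $J(x)^{-1}F(\cdot)$ already computed. Take
$$F(x)=x-x_1Sx,\qquad Sx=(0,x_1,\dots,x_{n-1})^T,$$
and start at $x=te_1$ with $t\to0^+$. With $\delta=-J(x)^{-1}F(x)$ and the nilpotent matrix $C=J(x)^{-1}S$,
$$J(x)^{-1}F(x+\xi)=-\delta+\xi-\xi_1C\xi.$$
The output therefore lies in $x+\operatorname{span}\{\delta,\dots,C^{k-1}\delta\}$, whereas the zero $\bar x=0$ equals $x+\sum_{j<n}(-t)^jC^j\delta$. Since $C^j\delta=-t(e_{j+1}+O(t))$ for $j<n$, the error is at least a constant times $t^{k+1}$. Such a step has order at most $k+1$.

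## 3. Numerical results

This section gives the numerical values of the orders guaranteed by Theorem 2.1 for several classes of systems. They follow from (5), (7) and (9); no machine experiments are reported. In each case we assume that $F$ is smooth and that the zero is nonsingular.

(a) Let $f_i$ be an affine function plus $\sum_l\varphi_{il}(b_{il}^Tx)$, where for each $i$ the known vectors $b_{il}$ are linearly independent. Take $\mathcal H_i=\operatorname{span}_l\{b_{il}b_{il}^T\}$ and $d$ with all $b_{il}^Td\ne0$. If $H=\sum_lc_lb_{il}b_{il}^T$ and $Hd=0$, then every $c_l$ vanishes. The width is $1$. This class includes discretized Hammerstein and Urysohn equations, $f_i=x_i-\sum_j\varphi_{ij}(x_j)$.

(b) Let $f_i$ be an affine function plus $\varphi_i(L_ix)$, with a known $q\times n$ matrix $L_i$ of rank $q\ge2$. Take $\mathcal H_i=\{L_i^TGL_i:G=G^T\}$. Cycle through $q$ vectors whose images under every $L_i$ form a basis, as almost every choice does. The conditions of Definition 1.2 force $G=0$, so the width is $q$. Central differences for $y''=\varphi(x,y,y')$ give $q=2$, and systems with a tridiagonal Jacobian matrix and $n\ge3$ give $q=3$.

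(c) Let $f_i=\sum_j\varphi_{ij}(x_i,x_j)$, and let $\mathcal H_i$ consist of the symmetric matrices supported on the diagonal and on row and column $i$. Alternate two directions proportional to $(1,\dots,1)^T$ and $(1,2,\dots,n)^T$. If $H\in\mathcal H_i$ annihilates both, each row $j\ne i$ vanishes, because it has at most two nonzero entries. Symmetry leaves only $H_{ii}$, which then vanishes too. The width is $3$.

**Table 1.** Orders with two function values and two Jacobian matrices per iteration (decimals truncated).

| System | Method of [1] | Method of [2] | Theorem 2.1 |
|---|---|---|---|
| Arbitrary, $n=2$ | 5 | 6 | 7.41 |
| Arbitrary, $n=3$ | 5 | 6 | 6.50 |
| Arbitrary, $n=4$ | 5 | 6 | 6.11 |
| Arbitrary, $n\ge5$ | 5 | 6 | $>6+7^{-n(n+1)/2}$ |
| (a), $m=1$ | 5 | 6 | 8.01 |
| (a), $m=2$ | 5 | 6 | 8.68 |
| (b), $q=2$ | 5 | 6 | 7.41 |
| (b), $q=3$, and (c) | 5 | 6 | 6.50 |

The last four rows do not depend on $n$.

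The test problems labelled (b), (c), (d), (e) and (g) in [1] all belong to our class (a). For the cyclic system (d), write $4x_ix_{i+1}=(x_i+x_{i+1})^2-(x_i-x_{i+1})^2$. For the boundary value problem (g), use the forms $y_i$ and $y_{i+1}-y_{i-1}$. Their problem (a) also has width $1$, with $d=e_1$, since its Hessians have a zero $(2,2)$ entry. Their remaining problem (f) has a singular Jacobian matrix at the solution. Thus MM attains order greater than eight on every test problem of [1] to which the fifth-order theorem of that paper applies.
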